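\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcvx}{\mathcal{F}^{\mathrm{cvx}}}
\newcommand{\Fscvx}{\mathcal{F}^{\mathrm{scvx}}}
\newcommand{\Fct}{\mathcal{F}^{\mathrm{ct}}}
\newcommand{\Cc}{C_{\mathrm{cvx}}}
\newcommand{\cc}{c_{\mathrm{cvx}}}

\title{A Short Proof of the Sharp Sobolev Rate for Max-Affine and Input Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
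Park and Kim proved that maxima of $m$ affine functions approximate $C^{1,1}$ convex functions on a convex body in $\R^d$ with worst-case $W^{1,p}$ error of exact order $m^{-1/d}$. We give a short, elementary proof. If a convex function $H$ matches the values of the target to order $t^2$, then a single subgradient inequality shows that $H((1-t)x)$ matches its gradient to order $t$, up to the boundary. This gives the upper bound, and the lower bound is a union bound over $m$ balls. The constants are explicit, and the target need not extend beyond the domain. Since $H$ may be any convex function, the argument also applies to input convex neural networks with smooth activations, including at $p=\infty$. We also give brief proofs of the network rates for semiconvex, quasiconvex, and convex transformable targets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Max-affine models and input convex neural networks (ICNNs) \cite{amos} are convex for every admissible choice of their parameters. They are often used through their gradients, so one wants to know how large a model must be to reproduce the gradient of a convex target.

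The main theorem of Park and Kim \cite[Theorem~6.8]{pk} answers this question for max-affine models. Over convex functions with $M$-Lipschitz gradient on a convex body $K\subset\R^d$, the minimax $W^{1,p}(K)$ error with $m$ affine pieces is of order $Mm^{-1/d}$. This paper gives a simpler proof of that theorem.

Tangent planes on a net give a value error of order $m^{-2/d}$, by a standard argument. The difficulty is to pass from values to gradients. Park and Kim do so by bounding the Bregman divergence from below by a multiple of the squared difference of gradients. The usual form of this inequality can fail on a proper convex subset of $\R^d$ \cite{drori}. They therefore take the target to be smooth and convex on a $\delta$-neighborhood of $K$, prove a local inequality, and chain it along a subdivided segment. The resulting constant grows like $\delta^{-1/2}$ as $\delta\to0$.

We avoid this step by changing the approximant slightly. A subgradient of a convex function is controlled by the values of the function on a small surrounding ball. If $0$ is interior to $K$, then every point of $(1-t)K$ has such a ball inside $K$, with radius proportional to $t$. Thus it is enough to replace a good value approximant $H$ by
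\[
h(x)=H\bigl((1-t)x\bigr),\qquad t=m^{-1/d}.
\]
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs of the minimax rate.}
\label{tab:compare}
\begin{tabular}{lp{4.7cm}p{3.9cm}}
\toprule
Step & Park and Kim \cite{pk} & This paper\\
\midrule
Value error & Tangent planes on a net & The same\\
Gradient error & Local Bregman bound, subdivision, gradient monotonicity, Cauchy--Schwarz & One subgradient inequality\\
Boundary & Target given on a neighborhood & Dilation inside $K$\\
Lower bound & Partition into cells, rearrangement, Jensen's inequality & Union bound\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We prove the minimax theorem from first principles in about a page. The proof covers all $m\ge1$ and $1\le p\le\infty$, with explicit constants that do not involve $\delta$.
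\item We obtain the ICNN bound for ReLU and for smooth activations from the same lemma, without differentiating through the layers of the network.
\item We derive the remaining network approximation rates of \cite{pk}. For Lipschitz quasiconvex targets, the parameter count drops from $O(\varepsilon^{-(d+1)})$ to $O(\varepsilon^{-d})$.
\end{itemize}

Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:prelim} and~\ref{sec:arch} fix the function classes and models, and Section~\ref{sec:main} states the theorem. Its entire proof is in Sections~\ref{sec:dilation}--\ref{sec:lower}. Section~\ref{sec:icnn} and Sections~\ref{sec:scvx}--\ref{sec:ct} contain the network results, and Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}
\label{sec:related}

\subsection{Max-Affine Approximation and Input Convex Networks}
The value rate $m^{-2/d}$ goes back to polytope approximation of convex bodies \cite{dudley74,bi}; versions for functions appear in \cite{gmq,balazs}. The tangent-plane construction used below is standard and can be found in \cite{pk} and \cite[Proposition~5]{liu}. The realization of a maximum of affine functions by a width-one ICNN is due to Chen, Shi, and Zhang \cite{chen}. Replacing ReLU by a rescaled smooth activation follows \cite{huang,pk}.

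\subsection{From Values to Gradients}
The principle that a value error $\eta$ and a curvature bound give a gradient error of order $\sqrt\eta$ is Landau's inequality \cite{landau}. A one-sided curvature bound suffices; see \cite[Proposition~2.2]{issa} for a version on $\R^d$. Its qualitative counterpart, convergence of the gradients of convergent convex functions \cite[Theorem~25.7]{rock}, was applied to ICNNs in \cite{huang}. Dilation is a classical device on star-shaped domains, and Flaxman, Kalai, and McMahan \cite{fkm} shrink a convex body in the same way to make room for gradient estimates. Lemma~\ref{lem:dilation} combines these two known ideas. Our contribution is to observe that this combination replaces the Bregman analysis of \cite{pk}.

\subsection{Quantization Lower Bounds}
We follow \cite{pk} in testing against a quadratic and viewing the slopes as a quantizer of its gradient. We estimate the quantization error by the familiar observation that $m$ small balls miss half of the volume; see \cite{dudley69} for this type of argument and \cite{gl} for the general theory. A related volume count for the value error is \cite[Proposition~3]{liu}. None of the results cited in this section is assumed in our proofs.

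\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
Let $K\subset\R^d$ be compact and convex, with $0$ in its interior and with volume $|K|$. Writing $B(x,s)$ for the closed Euclidean ball, fix $0<r\le R$ such that
\[
B(0,r)\subset K\subset B(0,R).
\]
For $1\le p\le\infty$ we use the norm $\|f\|_{W^{1,p}(K)}=\|f\|_{L^p(K)}+\|\nabla f\|_{L^p(K)}$, and we read $1/\infty$ as $0$. We set $\osc_K f=\sup_K f-\inf_K f$.

\subsection{Convex-related function classes}

\begin{definition}[Convex class]
For $M>0$, the class $\Fcvx(M)$ consists of the convex $g\in C^1(K)$ such that $\nabla g$ is $M$-Lipschitz on $K$, $g(0)=0$, and $\nabla g(0)=0$. In particular, $\|\nabla g\|\le MR$ on $K$.
\end{definition}

\begin{definition}[Classes beyond convexity]
For $\rho\ge0$, the semiconvex class $\Fscvx(M,\rho)$ consists of the functions $g-\frac\rho2\|\cdot\|^2$ with $g\in\Fcvx(M)$. The convex transformable class $\Fct(M)$ consists of the functions $\varphi\circ g$ with $g\in\Fcvx(M)$, $\varphi\in C^{1}(\R)$, $0\le\varphi'\le1$, and $\operatorname{Lip}(\varphi')\le1$. A function on $K$ is quasiconvex if its sublevel sets are convex.
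\end{definition}

\section{Max-affine models and network architectures}
\label{sec:arch}

Only the first definition is needed for the main theorem.

\begin{definition}[Max-affine class]
The class $\Mcal_m$ consists of the functions $h(x)=\max_{1\le i\le m}(a_i^\top x+b_i)$ with $h(0)=0$. Pieces may be repeated.
\end{definition}

Throughout, the activation $\sigma:\R\to\R$ is convex and nondecreasing, and there are $\alpha_\tau,\beta_\tau>0$ and $\gamma_\tau\in\R$ such that
\[
\sigma_\tau(s):=\alpha_\tau\sigma(\beta_\tau s)+\gamma_\tau\longrightarrow\relu(s)
\quad\text{locally uniformly as }\tau\to\infty.
\]
This includes ReLU itself and all ReLU-transferable activations of \cite{pk}, such as Softplus and ELU.

\begin{definition}[Networks \cite{amos,pk}]
An \emph{ICNN} of depth $J\ge0$ is a function $F(x)=c^\top z_J+a^\top x+b$, where
\[
z_0=0,\qquad z_{k+1}=\sigma(W_kz_k+U_kx+b_k),
\]
and $c$ and the $W_k$ have nonnegative entries. A \emph{monotone network} is a function
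\begin{equation}\label{eq:mono}
\psi(s)=b+\sum_{j=1}^q c_j\bigl(\sigma_\tau(s-s_{j-1})-\sigma_\tau(s-s_j)\bigr),
\quad c_j\ge0,\quad s_0<\dots<s_q.
\end{equation}
Given ICNNs $F,F_i$ and monotone networks $\psi,\psi_i$, we call $F-\frac\rho2\|\cdot\|^2$ an \emph{IsCNN}, $\psi\circ F$ an \emph{IctNN}, and a finite maximum $\max_i\psi_i\circ F_i$ an \emph{IqCNN}. The number of trainable parameters is denoted by $n(\cdot)$.
\end{definition}

ICNNs are convex, by induction on the layers. Each difference in \eqref{eq:mono} is nondecreasing because $\sigma_\tau$ is convex.

\section{Summary of main results}
\label{sec:main}

\begin{theorem}[Max-affine approximation of convex functions]\label{thm:main}
Let $1\le p\le\infty$ and put
\[
\cc=\frac r4\,|K|^{1/p},\qquad \Cc=\frac{8R^2(1+R)}{r}\,|K|^{1/p}.
\]
For all $M>0$ and all integers $m\ge1$,
\[
\cc Mm^{-1/d}\le\sup_{g\in\Fcvx(M)}\ \inf_{h\in\Mcal_m}\|g-h\|_{W^{1,p}(K)}\le\Cc Mm^{-1/d}.
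\]
The lower bound holds already for $g=\frac M2\|\cdot\|^2$.
\end{theorem}

\begin{remark}
In \cite{pk}, targets must also be convex with $M$-Lipschitz gradient on the $\delta$-neighborhood $K_\delta$ of $K$. That class lies in ours and contains $\frac M2\|\cdot\|^2$. Hence Theorem~\ref{thm:main} gives both bounds of \cite[Theorem~6.8]{pk}, uniformly in $\delta$.
\end{remark}

For networks, Theorems~\ref{thm:icnn}, \ref{thm:scvx}, \ref{thm:qcx}, and~\ref{thm:ct} give accuracy $\varepsilon$ with $O(\varepsilon^{-d})$ parameters. The error is measured in $L^\infty$ for quasiconvex targets and in $W^{1,p}$ for the other three classes.

\section{Approximation of convex functions}
\label{sec:cvx}

Theorem~\ref{thm:main} is the combination of Propositions~\ref{prop:upper} and~\ref{prop:lower}.

\subsection{Preliminary bound}
\label{sec:dilation}

\begin{lemma}[Dilation]\label{lem:dilation}
Let $g\in\Fcvx(M)$ and $0<t\le1$. Let $H:\R^d\to\R$ be convex, with $H(0)=0$ and $\osc_K(H-g)\le5MR^2t^2$. Then $h(x):=H((1-t)x)$ satisfies
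\[
\|\nabla h-\nabla g\|\le\frac{8MR^2}{r}\,t\quad\text{a.e. on }K,
\qquad
\|g-h\|_{W^{1,p}(K)}\le\Cc Mt.
\]
\end{lemma}

\begin{proof}
Being convex, $h$ is locally Lipschitz and differentiable at almost every $x\in K$. Fix such an $x$, put $y=(1-t)x$, and let $a$ be a subgradient of $H$ at $y$. Then $(1-t)a$ is a subgradient of $h$ at $x$, so $\nabla h(x)=(1-t)a$.

Let $\|z\|=r$. The segment from $y$ to $y+tz=(1-t)x+tz$ lies in $K$ and within distance $2Rt$ of $x$. On this segment, $\nabla g$ differs from $\nabla g(x)$ by at most $2MRt$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
t\,a^\top z\le H(y+tz)-H(y)&\le g(y+tz)-g(y)+5MR^2t^2\\
&\le t\,\nabla g(x)^\top z+7MR^2t^2.
\end{aligned}
\end{equation}
Taking $z$ in the direction of $a-\nabla g(x)$ gives $\|a-\nabla g(x)\|\le7MR^2t/r$. Hence
\[
\|\nabla h(x)-\nabla g(x)\|\le(1-t)\|a-\nabla g(x)\|+t\|\nabla g(x)\|\le 8MR^2t/r.
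\]
Since $K$ is convex and $h(0)=g(0)$, it follows that $|h-g|\le8MR^3t/r$ on $K$. These two bounds give the $W^{1,p}$ estimate.
\end{proof}

\subsection{Upper bound}

\begin{proposition}[Upper bound]\label{prop:upper}
For every $g\in\Fcvx(M)$ and $m\ge1$, some $h\in\Mcal_m$ satisfies $\|g-h\|_{W^{1,p}(K)}\le\Cc Mm^{-1/d}$.
\end{proposition}

\begin{proof}
Put $t=m^{-1/d}$. Let $X$ be a maximal subset of $K$ that contains $0$ and whose points are more than $3Rt$ apart. If $3t\ge1$, then $X=\{0\}$. Otherwise the balls $B(\xi,3Rt/2)$, $\xi\in X$, are disjoint and lie in $B(0,3R/2)$, so there are at most $t^{-d}$ of them. In both cases, using maximality,
\begin{equation}\label{eq:net}
\#X\le m,\qquad K\subset\bigcup_{\xi\in X}B(\xi,3Rt).
\end{equation}
Let $H(x)=\max_{\xi\in X}\{g(\xi)+\nabla g(\xi)^\top(x-\xi)\}$. On $K$, the tangent plane at $\xi$ lies below $g$, by at most $\frac M2\|x-\xi\|^2$. Thus $H(0)=0$ and
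\begin{equation}\label{eq:value}
0\le g-H\le\tfrac92MR^2t^2\quad\text{on }K.
\end{equation}
The function $h(x)=H((1-t)x)$ belongs to $\Mcal_m$, and Lemma~\ref{lem:dilation} applies.
\end{proof}

\subsection{Lower bound}
\label{sec:lower}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $g(x)=\frac M2\|x\|^2$. Every $h\in\Mcal_m$ satisfies $\|g-h\|_{W^{1,p}(K)}\ge\cc Mm^{-1/d}$.
\end{proposition}

\begin{proof}
Put $t=m^{-1/d}$. Off finitely many hyperplanes, $\nabla h$ equals one of the slopes $a_1,\dots,a_m$. The $m$ balls $B(a_i/M,rt/2)$ have total volume $2^{-d}|B(0,r)|\le|K|/2$. Outside them, $\nabla g(x)=Mx$ is at distance at least $Mrt/2$ from every $a_i$. Hence
\[
\|\nabla g-\nabla h\|_{L^p(K)}\ge\frac{Mrt}{2}\Bigl(\frac{|K|}2\Bigr)^{1/p}\ge\cc Mt.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[The role of the dilation]
Lemma~\ref{lem:dilation} is false with $H$ in place of $h$. Take $K=[-1,1]$, $M=1$, $g=0$, and $H(x)=\max\{0,x-1+t^2\}$. The value error is $t^2$, but the $L^p$ gradient error is $t^{2/p}$, which is not $O(t)$ for $p>2$.

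The dilation weakens the value bound from $O(t^2)$ to $O(t)$, which does not affect the theorem. Under the neighborhood assumption of \cite{pk}, the tangent envelope $H$ can also be used undilated. Indeed, $H\le g$ on $K_\delta$, so the argument of \eqref{eq:key} with $y=x$ and $\|z\|=\delta/2$ gives $\|\nabla H-\nabla g\|\le(\delta/4+9R^2/\delta)Mt$ a.e.\ on $K$. Together with \eqref{eq:value}, this recovers the simultaneous value and gradient rates of \cite[Proposition~6.5]{pk}.
\end{remark}

\subsection{ICNN approximation}
\label{sec:icnn}

\begin{theorem}[ICNN approximation]\label{thm:icnn}
Let $1\le p\le\infty$, $g\in\Fcvx(M)$, and $\varepsilon>0$. There is a width-one ICNN $F$ with activation $\sigma$ such that
\[
\|g-F\|_{W^{1,p}(K)}\le\varepsilon,\qquad n(F)\le(d+1)\bigl\lceil(\Cc M/\varepsilon)^d\bigr\rceil.
\]
\end{theorem}

\begin{proof}
Put $m=\lceil(\Cc M/\varepsilon)^d\rceil$ and $t=m^{-1/d}$. Write the function in \eqref{eq:value} as $H=\max_{i\le m}u_i$ with $u_i$ affine, and define
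\[
w_0=0,\qquad w_k=\sigma_\tau(w_{k-1}+u_k-u_{k+1})\quad(1\le k<m),\qquad H_\tau=w_{m-1}+u_m.
\]
This is an ICNN with hidden units $(w_k-\gamma_\tau)/\alpha_\tau$ for $k\ge1$, hidden weights $\alpha_\tau\beta_\tau$, and output weight $\alpha_\tau$. With ReLU in place of $\sigma_\tau$, the recursion reads $w_k+u_{k+1}=\max\{w_{k-1}+u_k,u_{k+1}\}$ and returns $H$. By induction on $k$, therefore, $H_\tau\to H$ uniformly on $K$.

For large $\tau$, \eqref{eq:value} shows that $H_\tau-H_\tau(0)$ satisfies the hypotheses of Lemma~\ref{lem:dilation}. So $F(x)=H_\tau((1-t)x)-H_\tau(0)$ has error at most $\Cc Mt\le\varepsilon$. It has the same architecture, with $m$ affine maps of $x$, each having $d+1$ coefficients.
\end{proof}

As in \cite{pk}, the count treats the scalar hidden and output weights as fixed. Counting them adds fewer than $m$ parameters.

\section{Approximation of semiconvex functions}
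\label{sec:scvx}

\begin{theorem}[IsCNN approximation]\label{thm:scvx}
Theorems~\ref{thm:main} and~\ref{thm:icnn} hold for $\Fscvx(M,\rho)$ with the same constants, once $\frac\rho2\|\cdot\|^2$ is subtracted from every target and every approximant.
\end{theorem}

\begin{proof}
As observed in \cite{pk}, the subtraction leaves the difference between target and approximant unchanged.
\end{proof}

\section{Approximation of quasiconvex functions}
\label{sec:qcx}

Following \cite[Lemma~8.3]{pk}, we separate each net point from a sublevel set. The saving in parameters comes from using a single ramp in each separating direction.

\begin{theorem}[IqCNN approximation]\label{thm:qcx}
Let $f$ be quasiconvex and $L$-Lipschitz on $K$, and let $0<\varepsilon\le1$. There is an IqCNN $F$ with activation $\sigma$ such that $\|f-F\|_{L^\infty(K)}\le\varepsilon$ and $n(F)=O(\varepsilon^{-d})$. The implied constant depends only on $d,K,L$.
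\end{theorem}

\begin{proof}
Take $X$ as in \eqref{eq:net} and put $e=3Rm^{-1/d}$. For $\xi\in X$, the convex set $S_\xi=\{x\in K:f(x)<f(\xi)-2Le\}$ misses $B(\xi,2e)$. By separation, there is a unit vector $a_\xi$ with $a_\xi^\top(x-\xi)\le-2e$ on $S_\xi$; any unit vector works if $S_\xi$ is empty. Let $\psi_\xi$ be the continuous ramp equal to $\min_Kf-2Le$ on $(-\infty,-2e]$, equal to $f(\xi)-2Le$ on $[-e,\infty)$, and affine in between.

The branch $\psi_\xi(a_\xi^\top(x-\xi))$ is at most $f(x)$ on $K$, since it takes its lower value on $S_\xi$ and is at most $f(\xi)-2Le$ elsewhere. If $x\in K\cap B(\xi,e)$, it equals $f(\xi)-2Le\ge f(x)-3Le$. Thus the maximum of the branches is within $3Le=9LRm^{-1/d}$ of $f$, and it has $O(dm)$ parameters. Each ramp is a ReLU network of the form \eqref{eq:mono} with $q=1$. Replacing ReLU by $\sigma_\tau$ with $\tau$ large changes the maximum by at most $\varepsilon/2$ on $K$. It remains to take the least $m\ge1$ with $9LRm^{-1/d}\le\varepsilon/2$.
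\end{proof}

\section{Approximation of convex transformable functions}
\label{sec:ct}

As in \cite{pk}, we approximate the inner and outer functions separately.

\begin{theorem}[IctNN approximation]\label{thm:ct}
Let $1\le p\le\infty$, $f\in\Fct(M)$, and $0<\varepsilon\le1$. There is an IctNN $F$ with activation $\sigma$ such that $\|f-F\|_{W^{1,p}(K)}\le\varepsilon$ and $n(F)=O(\varepsilon^{-d})$. The implied constant depends only on $d,K,M$.
\end{theorem}

\begin{proof}
Write $f=\varphi\circ g$ and let $t=m^{-1/d}$. The proof of Theorem~\ref{thm:icnn} gives an ICNN $G$ with $O(m)$ parameters, $G(0)=0$, and $\|\nabla G-\nabla g\|\le8MR^2t/r$ a.e. In particular, $G$ is $A$-Lipschitz on $K$ with $A=9MR^2/r$, and $G(K)\subset I:=[-AR,AR]$.

Choose knots $s_0<\dots<s_q$ of spacing $t$ with $I\subset[s_1,s_{q-1}]$ and $q=O(1/t)$. Define $\psi$ by \eqref{eq:mono}, with $c_j=\varphi'(s_j)$ for $1\le j\le q$ and with $\psi(0)=\varphi(0)$. Setting $c_0=c_{q+1}=0$, we have
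\[
\psi'(s)=\sum_{j=0}^q(c_{j+1}-c_j)\,\sigma_\tau'(s-s_j)\quad\text{for a.e. }s\in I.
\]
With $\mathbf 1_{(0,\infty)}$ in place of $\sigma_\tau'$, this sum equals $c_j$ on $(s_{j-1},s_j]$ and so is within $t$ of $\varphi'(s)$. By convexity, $\sigma_\tau'$ lies between the backward and forward difference quotients of $\sigma_\tau$ with step $t/2$. Hence $\sigma_\tau'-\mathbf 1_{(0,\infty)}$ tends to $0$ uniformly on bounded subsets of $\{|v|\ge t/2\}$, and for large $\tau$ it is at most $2$ in absolute value on $[-t/2,t/2]$. The knot nearest to $s$ has $|c_{j+1}-c_j|\le t$, so it contributes a further error of at most $2t$. The other knots together contribute at most $t$ for large $\tau$. Thus $\psi-\varphi$ is $4t$-Lipschitz on $I$.

Let $F=\psi\circ G$, so that $F-f=(\psi-\varphi)\circ G+(\varphi\circ G-\varphi\circ g)$. The first term is $4At$-Lipschitz. The second has gradient
\[
\varphi'(G)(\nabla G-\nabla g)+\bigl(\varphi'(G)-\varphi'(g)\bigr)\nabla g=O(t)\quad\text{a.e.}
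\]
Since $F(0)=f(0)$, we get $\|f-F\|_{W^{1,p}(K)}=O(t)$ with $n(F)=O(m+q)=O(m)$. A suitable $m=O(\varepsilon^{-d})$ finishes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The minimax theorem of Park and Kim follows from tangent planes on a net, one subgradient inequality at a contracted point, and a union bound. The contraction keeps the argument inside the domain, so the target needs no extension. The gradient estimate uses only the convexity and the value accuracy of the approximant. It therefore applies to any convex model class closed under rescaling the input and adding constants, and it treats max-affine functions and smooth ICNNs alike.

\end{document}
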